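\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}

\begin{frontmatter}

\title{On Elementary Proofs of Eigenvalue Conditions for Laplacians of Directed Graphs Perturbed by Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short, self-contained proofs are given for the four theorems of Ahmadizadeh, Shames, Martin and Ne\v{s}i\'c on Laplacian matrices of directed signed graphs. First, negative weights are added between one pair of nodes of a signed graph whose Laplacian has a simple zero eigenvalue and all other eigenvalues in the open right half-plane. The necessary condition and the sufficient condition for this property to persist, and the case in which they coincide, are read off from the real values of one rational function. Secondly, sufficiently small negative edges are added to a graph with non-negative weights, one of them leading from a reaching node of one reach set into another reach set. The sign of a single coefficient of the characteristic polynomial then shows that some eigenvalue has negative real part. Neither argument uses eigenvalue perturbation theory or the continuity of eigenvalues.
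\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When the agents of a network react to the differences between their own states and those of their neighbors, the coupling is described by a Laplacian matrix. Antagonistic interactions enter this matrix as negative weights. The linear consensus protocol succeeds exactly when zero is a simple eigenvalue and all other eigenvalues have positive real parts. One therefore wants to know how much negative weight a network tolerates, and where it tolerates none.

For a connected undirected graph with positive weights, the tolerance between two nodes is the reciprocal of their effective resistance~\cite{ZB}; see~\cite{Chen} for several negative edges. Franci, Besselink and van der Schaft~\cite[Theorem~1]{FBS} give an elementary proof for one edge. It uses the monotone dependence of the eigenvalues on the weights, which is lost for directed graphs. For a directed graph with positive weights and a globally reachable node, Mukherjee and Zelazo~\cite[Theorem~1]{MZ} bound the perturbation of one edge by means of the Nyquist criterion.

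Ahmadizadeh, Shames, Martin and Ne\v{s}i\'c~\cite{ASMN} allow the initial graph to be signed, provided that it achieves consensus, and perturb both edges between a pair of nodes. They obtain a necessary condition, a sufficient condition, and a case in which the two agree (Theorems~1--3 of the corrected text, to which we refer throughout). Their proofs combine the spectrum of a quotient of reduced Laplacians, the rank-one determinant formula, a trace argument, the continuity of eigenvalues, and a case analysis on the sign of a scalar. Their Theorem~4 locates pairs of nodes, in a graph with non-negative weights, at which arbitrarily small negative weights cause instability. Its proof needs a block normal form of the Laplacian, the right null vectors described in~\cite{CV}, the left null vectors supplied by Perron--Frobenius theory, and Lidskii's expansion of a multiple eigenvalue~\cite{MBO}. We know of no later simplification of these proofs.

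We prove all four theorems under their original hypotheses and keep their numbering. There are two arguments.
\begin{enumerate}
\item For one pair of nodes, the values of the perturbation parameter at which consensus fails are the reciprocals of the positive values of a rational function $g$ on the closed left half-plane. The intermediate value theorem gives Theorem~\ref{thm:nec}. Taking the largest real value of $g$ gives Theorem~\ref{thm:suf}. Theorem~\ref{thm:iff} is then immediate.
\item For small negative edges as in Theorem~\ref{thm:sens}, a forest of shortest paths shows that one coefficient of $\det(sI+L)$ is negative. No eigenvector is needed, nor is the multiplicity of the zero eigenvalue.
\end{enumerate}
The proofs of the theorems quote nothing beyond basic linear algebra and the intermediate and extreme value theorems.

The tools themselves are known. The description of the eigenvalues of a rank-one perturbation by a scalar equation is standard~\cite{HP,RW}. It is used on the imaginary axis in~\cite{ASMN}, and at the origin in~\cite{FBS}. The forest expansion of $\det(sI+L)$ goes back to Fiedler and Sedl\'a\v{c}ek; see~\cite[Section~3]{CA}. For undirected graphs, spanning trees are sorted by their number of negative edges in~\cite{BD,BDK}, and forest expansions are used to detect instability in~\cite{Do}. Our contribution is to show that these tools replace the machinery listed above.

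Section~\ref{sec:prelim} fixes the notation and proves two short lemmas on forests. Section~\ref{sec:results} poses the two questions and answers them, with examples. Section~\ref{sec:app} interprets the answers for consensus, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}
\label{sec:prelim}

We write $\e_1,\dots,\e_N$ for the standard basis of $\mathbb{R}^N$, $\mathbf{1}$ for the all-ones vector, $\jj$ for the imaginary unit, and $\HH=\{s\in\mathbb{C}:\Re s\le 0\}$. Eigenvalues are listed with algebraic multiplicity, in order of increasing real part.

A directed signed graph $\G$ has nodes $\V=\{1,\dots,N\}$, where $N\ge2$, and a set $\E$ of edges $(i,k)$ with non-zero real weights $a_{ik}$. Other pairs have weight zero. The edge $(i,k)$ leads from $i$ to $k$. Paths follow the direction of the edges and may have length zero. The Laplacian matrix $L$ of $\G$ is given row by row:
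\begin{equation}
\label{eq:rows}
\e_i^TL=\sum_{k:\,(i,k)\in\E}a_{ik}(\e_i-\e_k)^T .
\end{equation}
Loops contribute nothing and are ignored. The spectral property of interest is
\begin{equation}
\label{eq:good}
0=\lambda_1(L)<\Re\lambda_2(L)\le\dots\le\Re\lambda_N(L).
\end{equation}
Let the rows of $Q\in\mathbb{R}^{(N-1)\times N}$ be an orthonormal basis of $\mathbf{1}^\perp$, and let $\bar L=QLQ^T$ be the reduced Laplacian. Since $L\mathbf{1}=0$, the matrix of $L$ in the basis formed by $\mathbf{1}/\sqrt N$ and the rows of $Q$ is block triangular, with diagonal blocks $0$ and $\bar L$. Hence \emph{$L$ satisfies \eqref{eq:good} if and only if $\bar L$ has no eigenvalue in $\HH$.}

The rest of this section is not needed for the proofs of Theorems~\ref{thm:nec}--\ref{thm:iff}.

\begin{definition}[\cite{ASMN,CV}]
\label{def:reach}
Let $\R(p)$ be the set of nodes having a path to $p$. The distinct inclusion-maximal sets of this form, $\R_1,\dots,\R_d$, are the \emph{reach sets}. The \emph{reaching}, \emph{exclusive} and \emph{common} nodes of $\R_k$ form the sets
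\[
\U_k=\{p:\R(p)=\R_k\},\qquad
\mathcal{X}_k=\R_k\setminus\bigcup_{l\ne k}\R_l,\qquad
\mathcal{C}_k=\R_k\setminus\mathcal{X}_k .
\]
\end{definition}

The reach sets cover $\V$, because $p\in\R(p)$. The sets $\U_k$ are non-empty and pairwise disjoint by definition.

A \emph{forest} of $\G$ is a set $F\subseteq\E$ which contains no directed cycle and has at most one edge leaving each node. Its \emph{roots} are the nodes of $\G$ that no edge of $F$ leaves. We write $\rho(F)$ for the number of roots and $w(F)$ for the product of the weights in $F$, with $w(\emptyset)=1$. Both of the following lemmas are classical (see~\cite{CA} and its references); their proofs are included for completeness.

\begin{lemma}
\label{lem:roots}
In a graph with $d$ reach sets, every forest has at least $d$ roots.
\end{lemma}

\begin{proof}
Start at $p\in\U_k$ and follow the forest to a root $z$. Then $\R_k=\R(p)\subseteq\R(z)$, so $z\in\U_k$ by maximality. Thus each of the $d$ disjoint sets $\U_k$ contains a root.
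\end{proof}

\begin{lemma}
\label{lem:forest}
For every directed signed graph, $\det(sI+L)=\sum_F w(F)\,s^{\rho(F)}$, where $F$ runs over the forests.
\end{lemma}

\begin{proof}
Expand the determinant by linearity in each row, using \eqref{eq:rows}. Each node $i$ selects either the row $\e_i^T$ with factor $s$, or an edge $(i,k)$ and the row $(\e_i-\e_k)^T$ with factor $a_{ik}$. If the selected edges contain a directed cycle, the rows along it sum to zero and the term vanishes. Otherwise they form a forest $F$. Numbering the nodes by increasing distance in $F$ to their roots makes the matrix of selected rows triangular with unit diagonal, so the term equals $w(F)s^{\rho(F)}$.
\end{proof}

\section{Problem Statement and Results}
\label{sec:results}

Subsection~\ref{sub:pair} treats negative weights of any size between two nodes. Subsection~\ref{sub:many} treats any number of small negative weights.

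\subsection{Adding negative weights between one pair of nodes}
\label{sub:pair}

Let $\G_1$ be a directed signed graph with Laplacian $L_1$. Fix nodes $u\ne v$ and numbers $q_{uv},q_{vu}\ge0$, not both zero. For $\delta\ge0$, add $-\delta q_{uv}$ to the weight of $(u,v)$ and $-\delta q_{vu}$ to the weight of $(v,u)$, whether or not these pairs are edges of $\G_1$. By \eqref{eq:rows}, the new Laplacian is
\begin{equation}
\label{eq:Ldelta}
L(\delta)=L_1-\delta\,(q_{uv}\e_u-q_{vu}\e_v)(\e_u-\e_v)^T .
\end{equation}

\begin{question}
Suppose that $L_1$ satisfies \eqref{eq:good}. For which $\delta$ does $L(\delta)$ satisfy \eqref{eq:good}?
\end{question}

\begin{definition}
\label{def:g}
Put $b=Q(q_{uv}\e_u-q_{vu}\e_v)$ and $c=Q(\e_u-\e_v)$, so that $\bar L(\delta)=\bar L_1-\delta bc^T$. When $L_1$ satisfies \eqref{eq:good}, define
\[
g(s)=c^T(\bar L_1-sI)^{-1}b,\qquad s\in\HH .
\]
\end{definition}

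The function $g$ is continuous on $\HH$ and satisfies $g(\bar s)=\overline{g(s)}$. In particular, it is real on $(-\infty,0]$. Since $Q^TQ$ fixes $\e_u-\e_v$, we also have
\begin{equation}
\label{eq:infty}
-s\,g(s)=c^T(I-\bar L_1/s)^{-1}b\;\longrightarrow\;c^Tb=q_{uv}+q_{vu}>0
\qquad\text{as }|s|\to\infty .
\end{equation}
Thus $g$ tends to zero at infinity and is positive far out on the negative real axis.

\begin{lemma}
\label{lem:g}
Let $L_1$ satisfy \eqref{eq:good}. A point $s\in\HH$ is an eigenvalue of $\bar L(\delta)$ if and only if $\delta g(s)=1$. Hence $L(\delta)$ satisfies \eqref{eq:good} if and only if $\delta g$ omits the value $1$ on $\HH$.
\end{lemma}

\begin{proof}
Let $y=(\bar L_1-sI)^{-1}b$, so that $g(s)=c^Ty$. The equation $\bar L(\delta)x=sx$ is equivalent to $x=\delta(c^Tx)\,y$. A non-zero solution has $c^Tx\ne0$, and multiplication by $c^T$ gives $\delta g(s)=1$. Conversely, if $\delta g(s)=1$, then $x=y$ is a non-zero solution.
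\end{proof}

The necessary condition comes first.

\begin{theorem}
\label{thm:nec}
Let $L_1$ satisfy \eqref{eq:good}, and let $L(\delta)$ be as in \eqref{eq:Ldelta}. If $L(\delta)$ satisfies \eqref{eq:good}, then $\delta g(0)<1$.
\end{theorem}

\begin{proof}
On $(-\infty,0]$ the function $\delta g$ is real and continuous, and it tends to $0$ at $-\infty$. If $\delta g(0)\ge1$, it takes the value $1$, contrary to Lemma~\ref{lem:g}.
\end{proof}

For the sufficient condition we use the whole half-plane.

\begin{theorem}
\label{thm:suf}
Let $L_1$ satisfy \eqref{eq:good}, and let $L(\delta)$ be as in \eqref{eq:Ldelta}, with $q_{uv},q_{vu}\ge0$ not both zero. Then the minimum
\begin{equation}
\label{eq:min}
\delta^*=\min\{\delta_1>0:\ \delta_1\,g(\jj\omega)=1\text{ for some }\omega\ge0\}
\end{equation}
exists. The matrix $L(\delta)$ satisfies \eqref{eq:good} for every $\delta\in[0,\delta^*)$, and $L(\delta^*)$ does not.
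\end{theorem}

\begin{proof}
By continuity and \eqref{eq:infty}, the set $g(\HH)\cup\{0\}$ is compact and contains a positive number. So $g$ has a largest real value $m=g(s_0)>0$, where $s_0\in\HH$. By Lemma~\ref{lem:g}, $L(\delta)$ satisfies \eqref{eq:good} for $0\le\delta<1/m$, while $s_0$ is an eigenvalue of $\bar L(1/m)$.

It remains to identify $1/m$ with \eqref{eq:min}. For $0\le\delta<1/m$, every eigenvalue of $\bar L(\delta)$ has positive real part, so its distance from $s_0$ is at least $|\Re s_0|$. Therefore
\[
|\Re s_0|^{N-1}\le\bigl|\det\bigl(\bar L(\delta)-s_0I\bigr)\bigr| .
\]
The right side tends to $0$ as $\delta\uparrow1/m$, so $\Re s_0=0$. Replacing $s_0$ by its conjugate if necessary, we get $s_0=\jj\omega$ with $\omega\ge0$. Thus $1/m$ belongs to the set in \eqref{eq:min}. It is the least element, because the reciprocal of any element is a real value of $g$.
\end{proof}

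The two conditions coincide when the minimum is attained at zero frequency.

\begin{theorem}
\label{thm:iff}
Under the hypotheses of Theorem~\ref{thm:suf}, suppose that the minimum \eqref{eq:min} is attained with $\omega=0$, possibly among other values of $\omega$. Then $\delta^*g(0)=1$ and $g(0)>0$, and for $\delta\ge0$ the matrix $L(\delta)$ satisfies \eqref{eq:good} if and only if
\begin{equation}
\label{eq:test}
\delta g(0)=\delta\,(\e_u-\e_v)^TQ^T\bar L_1^{-1}Q\,(q_{uv}\e_u-q_{vu}\e_v)<1 .
\end{equation}
\end{theorem}

\begin{proof}
The assumption says that $\delta^*g(0)=1$. Hence $g(0)>0$, and \eqref{eq:test} means $\delta<\delta^*$. This inequality is necessary by Theorem~\ref{thm:nec} and sufficient by Theorem~\ref{thm:suf}.
\end{proof}

\begin{remark}
The quantity $r(\omega,\delta q_{uv},\delta q_{vu})$ of~\cite{ASMN}, formed from the unperturbed graph, is $\delta g(\jj\omega)$. So the three theorems above contain Theorems~1--3 of that paper. Its Theorem~1 is written for added weights $-\delta_{uv}$ and $-\delta_{vu}$, which is the case $\delta=1$, $q_{uv}=\delta_{uv}$, $q_{vu}=\delta_{vu}$. In the excluded case $q_{uv}=q_{vu}=0$ we have $L(\delta)=L_1$ and $r=0$, and there is nothing to prove.
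\end{remark}

\begin{remark}
The additional assumption of Theorem~\ref{thm:iff} cannot be weakened. Suppose that \eqref{eq:test} is equivalent to \eqref{eq:good} for all $\delta\ge0$. Theorem~\ref{thm:suf} then gives $\delta g(0)<1$ for $0\le\delta<\delta^*$ and $\delta^*g(0)\ge1$. Hence $\delta^*g(0)=1$.
\end{remark}

\begin{example}
\label{ex:path}
Let $\G_1$ have three nodes and the edges $(1,2)$ and $(2,3)$, both of weight $1$. Take $(u,v)=(2,1)$, $q_{uv}=1$ and $q_{vu}=0$. Then
\[
\det(sI-\bar L(\delta))=s^2-(2-\delta)s+1,\qquad g(s)=-\frac{s}{(1-s)^2}.
\]
The largest real value of $g$ on $\HH$ is $g(\pm\jj)=1/2$, so $\delta^*=2$, and \eqref{eq:good} holds exactly for $\delta<2$. Since $g(0)=0$, inequality \eqref{eq:test} holds for every $\delta$. The necessary condition is therefore not sufficient in general.
\end{example}

\subsection{Adding several small negative weights}
\label{sub:many}

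\begin{question}
In a graph with non-negative weights, where do new edges of arbitrarily small negative weight force an eigenvalue with negative real part?
\end{question}

The next theorem identifies a class of such positions.

\begin{theorem}
\label{thm:sens}
Let $\G_1$ have non-negative weights and edge set $\E_1$, and let $\R_k,\U_k,\mathcal{X}_k,\mathcal{C}_k$, $k=1,\dots,d$, be its sets from Definition~\ref{def:reach}, with $d\ge2$. Form $\G$ by adding a set $\E_2$ of edges, disjoint from $\E_1$, where $e\in\E_2$ has weight $-\epsilon\alpha_e$ and the numbers $\alpha_e>0$ are fixed. Suppose that some $(u,v)\in\E_2$ has $u\in\U_i$ and
\begin{enumerate}
\item either $v\in\mathcal{X}_k$ for some $k\ne i$,
\item or $v\in\mathcal{C}_k$ for some $k$, where $k=i$ is allowed.
\end{enumerate}
Then, for all sufficiently small $\epsilon>0$, the Laplacian $L$ of $\G$ has an eigenvalue with negative real part. If $\E_2=\{(u,v)\}$, this holds for every $\epsilon>0$.
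\end{theorem}

\begin{proof}
In both cases $v$ lies in a reach set other than $\R_i$. Choose one node from each $\U_l$ with $l\ne i$, and let $S$ be the set of these $d-1$ nodes. Every node has a path to $S$ within $\E_1\cup\{(u,v)\}$. Indeed, a node of $\R_l$ with $l\ne i$ has one within $\E_1$, and a node of $\R_i$ can go to $u$, then to $v$, and from there to $S$. For each node outside $S$, select the first edge of a shortest such path. The distance to $S$ decreases along the selected edges, so they form a forest $F_0$ of $\G$ with $d-1$ roots and at most one negative edge.

Sort the forests of $\G$ with $d-1$ roots by their number $n$ of negative edges. By Lemma~\ref{lem:forest}, the coefficient of $s^{d-1}$ in $\det(sI+L)$ is a finite sum
\[
\sum_{n\ge0}\kappa_n(-\epsilon)^n ,
\]
where $\kappa_n\ge0$ is independent of $\epsilon$ and is positive exactly when such a forest with $n$ negative edges exists. Lemma~\ref{lem:roots}, applied to $\G_1$, gives $\kappa_0=0$. Hence $F_0$ has exactly one negative edge, and $\kappa_1>0$. The coefficient is thus $-\kappa_1\epsilon+O(\epsilon^2)$, which is negative for small $\epsilon>0$. If $\E_2=\{(u,v)\}$, it equals $-\kappa_1\epsilon$ and is negative for every $\epsilon>0$.

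If all eigenvalues $\lambda$ of the real matrix $L$ had $\Re\lambda\ge0$, then $\det(sI+L)$ would be a product of real factors $s+\lambda$ and $s^2+2(\Re\lambda)s+|\lambda|^2$ with non-negative coefficients. It could then have no negative coefficient.
\end{proof}

\begin{remark}
The printed conclusion of \cite[Theorem~4]{ASMN} asks only for a non-positive real part, which the zero eigenvalue always provides. The abstract and the proof in~\cite{ASMN} concern a negative real part, and this stronger form is the one proved here.
\end{remark}

\begin{example}
\label{ex:window}
With several negative edges, the restriction to small $\epsilon$ cannot be dropped. Let $\G_1$ have three nodes and the single edge $(3,1)$, of weight $1$. Its reach sets are $\R_1=\{1,3\}$ and $\R_2=\{2\}$, with $\U_1=\{1\}$ and $\mathcal{X}_2=\{2\}$. Add the edges $(1,2)$, $(1,3)$ and $(3,2)$ with weights $-\epsilon$, $-2\epsilon$ and $-2\epsilon$. The edge $(1,2)$ meets the first condition of Theorem~\ref{thm:sens}, and
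\[
\det(sI+L)=s\left(s^2+(1-5\epsilon)s-\epsilon+6\epsilon^2\right).
\]
So $L$ has a negative eigenvalue for $0<\epsilon<1/6$, but it satisfies \eqref{eq:good} for $1/6<\epsilon<1/5$.
\end{example}

\section{Application}
\label{sec:app}

Consider the protocol $\dot x=-Lx$. Since $L\mathbf{1}=0$, we have $QL=\bar LQ$, so the disagreement $z=Qx$ obeys $\dot z=-\bar Lz$. Consensus is therefore reached from every initial state exactly when \eqref{eq:good} holds.

For a network that reaches consensus and is perturbed as in \eqref{eq:Ldelta}, the number $\delta^*$ is the first value of $\delta$ at which consensus fails. In Example~\ref{ex:path} it fails through an undamped oscillation of angular frequency $1$. In the setting of Theorem~\ref{thm:sens}, the disagreement grows exponentially from some initial states whenever $\epsilon>0$ is small enough. Example~\ref{ex:window} shows that increasing several negative weights in magnitude can remove this instability.

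\section{Conclusion}
\label{sec:concl}

The four theorems of~\cite{ASMN} follow from two elementary observations. When one pair of nodes is perturbed in a graph satisfying \eqref{eq:good}, the first failure of \eqref{eq:good} occurs at the reciprocal of the largest real value of $g$ on the closed left half-plane. When small negative edges are added to a graph with non-negative weights and $d$ reach sets, and one of them leads from a reaching node into another reach set, the coefficient of $s^{d-1}$ in $\det(sI+L)$ is negative. If that edge is the only one added, its weight need not be small.

\end{document}
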